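# SHARP SMOOTHNESS CONDITIONS FOR POLYNOMIAL-BASED PROJECTION INDICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the directions which maximize Friedman's Legendre index and Hall's Hermite index. The population index is assumed to fall away at least quadratically from its maximum. The projected densities, and their first-moment analogues, are assumed to have $s>1$ derivatives in a weighted $L^2$ sense. The Hermite index also needs a second-moment condition, and the Legendre index needs bounded support. With a suitable number of terms the global maximizer converges at rate $n^{-1/2}$ if $s\ge5/4$, and at rate $n^{-(4s-2)/(4s+1)}$ if $1<s<5/4$. No estimator has a better uniform rate. We also obtain a normal limit law, which shows how $\sqrt n$-consistency is lost when too many terms are used. These results strengthen theorems of Hall (1989), which need two bounded derivatives and unspecified high moments and yield only a local maximum.

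*Key words and phrases.* Hermite functions, Legendre polynomials, minimax rate, projection pursuit, U-process.

## 1. Introduction

Exploratory projection pursuit looks for directions in which a multivariate sample appears least normal [13]. Friedman [7] measured nonnormality by $m$ terms of a Legendre series, and Hall [11] by $m$ terms of a Hermite series. This article determines how smooth the population must be for the best direction to be estimable at rate $n^{-1/2}$, and which values of $m$ achieve that rate.

Hall [11] assumed that the multivariate density has $r\ge2$ bounded derivatives. He showed that the Hermite index has a $\sqrt n$-consistent local maximum if $n^{1/(2r-2)}\ll m\ll n^{2/3}$, provided that sufficiently many moments are finite. He left open how many are needed. For the Legendre index and compact support his range is $n^{1/(4r-4)}\ll m\ll n^{1/3}$. A parallel theory for kernel estimates of entropy is in [10]. Later work has compared the structures detected by different series indices [6], derived limit laws for cumulant indices [16, 19] and examined growing dimension [1]. We know of no sharpening of the theorems in [11].

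Under conditions of order $s>1$, given in Section 2 and weaker than those of [11], we prove that the error of the Hermite estimator is of order at most
$$n^{-1/2}+n^{-1}m^{3/4}+m^{1/2-s},\qquad m\le n^{4/5}.$$
This applies to the global maximizer when the population maximizer is nondegenerate and unique up to sign. Thus the single choice $m\asymp n^{2/3}$ gives $\sqrt n$-consistency for every $s\ge5/4$. The conditions admit $t$ distributions with any number of degrees of freedom above two. For $1<s<5/4$ no estimator is uniformly $\sqrt n$-consistent, and the bound above, optimized over $m$, is the minimax rate. The same holds for the Legendre index, for bounded data, with $m^2$ in place of $m$.

Section 2 sets out the conditions. Sections 3 and 4 treat the two indices, and Section 5 gives lower bounds. Our results also correct the assertion in [11] that $\sqrt n$-consistency fails when $m$ is a large multiple of $n^{2/3}$ (or of $n^{1/3}$, in the Legendre case).

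Several ideas come from elsewhere. Our exponents are those found by Bickel and Ritov [2] for $\int(f^{(k)})^2$, read formally at $k=1/2$, and our lower bound uses random perturbations as in [2, 3]. Limit laws to which both a linear and a degenerate quadratic term contribute were obtained by Cattaneo, Crump and Jansson [4] for average derivatives, and in [5] for convex pairwise difference criteria. The martingale treatment of the quadratic term follows [9], and chaining and peeling are standard [18]. The main technical step here is Lemma 4.3, which controls a nonconcave criterion over the whole sphere, using second moments and losing no logarithmic factor.

As in [11], projections are one-dimensional, the dimension $p\ge2$ is fixed, and the effect of empirical standardization is not considered. The data $Y_1,\dots,Y_n$ are independent copies of $Y$, as is $Y'$, and $E_nf=n^{-1}\sum f(Y_j)$. We write $\Omega$ for the unit sphere, $|x|$ for the Euclidean norm, $\|f\|$ for the $L^2$ norm and $\|f\|_s$ for the $L^2$ Sobolev norm of order $s$. The standard normal density and distribution function are $\phi$ and $\Phi$. We often use the inequality $\sup f^2\le\|f\|\,\|f'\|$.

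## 2. Indices and regularity conditions

Let $g_\theta$ be the density of $\theta\cdot Y$. Both indices have the form
$$M(\theta)=\int(g_\theta-\phi)^2w=\sum_{i\ge0}\{a_i(\theta)-c_i\}^2,\qquad a_i(\theta)=E\,e_i(\theta\cdot Y),\tag{2.1}$$
where the $e_i$ are an orthonormal basis of $L^2(du/w)$, and $c_i=\int e_i\phi$ vanishes for $i\ge1$. Let $p_i=(i+\frac12)^{1/2}P_i$ be the orthonormal Legendre polynomials and $h_i$ the orthonormal Hermite functions. The table specifies the two cases, together with quantities $\lambda_i$ and $\nu$ needed later.

| | $e_i$ | $w$ | $\lambda_i$ | $\nu$ |
|---|---|---|---|---|
| Legendre | $p_i(2\Phi-1)$ | $1/(2\phi)$ | $i+1$ | $\phi\{\Phi(1-\Phi)\}^{-1/2}$ |
| Hermite | $h_i$ | $1$ | $(2i+1)^{1/2}$ | $1$ |

Put $\hat a_i(\theta)=n^{-1}\sum_je_i(\theta\cdot Y_j)$ and
$$\hat M_m(\theta)=\sum_{i\le m}\{\hat a_i(\theta)-c_i\}^2,\qquad M_m(\theta)=\sum_{i\le m}\{a_i(\theta)-c_i\}^2.\tag{2.2}$$
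Up to an additive constant, $\hat M_m$ is the index $\hat I_m$ or $\hat J_m$ of [11].

Define
$$\gamma_\theta(u)=E(Y\mid\theta\cdot Y=u)\,g_\theta(u),\qquad\rho_\theta(u)=E(1+|Y|^2\mid\theta\cdot Y=u)\,g_\theta(u).$$
Our regularity condition, in which $s>1$ and $B>0$, is the following.

**(2.3)** $E|Y|^2\le B$. For each $\theta\in\Omega$ the density $g_\theta$ exists, $\rho_\theta\le B$, and $\|f\|_s+\||u|^sf\|\le B$ whenever $f$ is $g_\theta$ or a component of $\gamma_\theta$.

Finite mixtures of multivariate $t$ distributions with more than two degrees of freedom satisfy (2.3) with $s=3/2$. Finite mixtures of uniform distributions on ellipsoids, whose densities are discontinuous, satisfy it for $s<p/2$.

Let $\Theta$ be a closed spherical cap of positive radius, centred at $\theta_1$ and no larger than a hemisphere. We assume that for some $\kappa>0$,
$$M(\theta_1)-M(\theta)\ge\kappa|\theta-\theta_1|^2,\qquad\theta\in\Theta,\tag{2.4}$$
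and let $\hat\theta$ be any measurable maximizer of $\hat M_m$ over $\Theta$. All the indices are even in $\theta$. So when $\Theta$ is a hemisphere, $\hat\theta$ is a global maximizer with its sign suitably chosen. For limit laws we assume in addition that, as $\theta\to\theta_1$,
$$M(\theta)=M(\theta_1)-\tfrac12(\theta-\theta_1)^T\Lambda(\theta-\theta_1)+o(|\theta-\theta_1|^2),\tag{2.5}$$
where $\Lambda$ is symmetric, $\Lambda\theta_1=0$ and $\Lambda$ is positive definite on $\theta_1^\perp$. Its Moore–Penrose inverse is $\Lambda^-$. Condition (2.5) is the hypothesis of negative second derivatives in [11]. It implies (2.4) on a small cap, and on the hemisphere if $\pm\theta_1$ are the only global maximizers.

The other hypotheses of [11] imply (2.3) with $s=r$. This is immediate for condition (3.1) of that paper. For its condition (4.1), take the exponents $t_1,t_2$ there to be at least $t=p+2r+2$. The $r$th derivatives of the density $g$ are bounded, and so are square-integrable with weight $(1+|y|)^t$. On a unit cube, the Sobolev norm of $g$ is controlled by its $L^1$ norm and the $L^2$ norms of its $r$th derivatives. Summing over cubes gives $\int(1+|y|)^t|\partial^jg|^2<\infty$ for all orders $j\le r$. Then (2.3) follows from the Cauchy–Schwarz bound $(\int_{\theta\cdot y=u}k)^2\le C\int_{\theta\cdot y=u}(1+|y|)^pk^2$.

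To describe the limit law, put
$$\lambda=\lambda_m,\qquad\sigma_n^2=n^{-1}+n^{-2}\lambda^3,$$
$$\xi(y)=y\,\{(g_{\theta_1}-\phi)w\}'(\theta_1\cdot y)-(w\gamma_{\theta_1}')(\theta_1\cdot y),\qquad\Sigma=4\operatorname{var}\xi(Y),$$
$$\Gamma=\frac4{3\pi}\int\operatorname{var}(Y\mid\theta_1\cdot Y=u)\,g_{\theta_1}(u)^2w(u)^2\nu(u)^3\,du.$$
If $Y$ has a density, $\Gamma$ is positive definite on $\theta_1^\perp$. With $\alpha=\lim\lambda^3/(n+\lambda^3)\in[0,1]$, the law is
$$\sigma_n^{-1}(\hat\theta-\theta_1)\to N\big(0,\ \Lambda^-\{(1-\alpha)\Sigma+\alpha\Gamma\}\Lambda^-\big)\quad\text{in distribution}.\tag{2.6}$$

One proof serves both indices. In the Hermite case let $\chi\equiv1$. In the Legendre case we assume $|Y|\le B$, and let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-B-1,B+1]$. Replacing $e_i$ by $\psi_i=\chi e_i$ changes neither $a_i$ nor $\hat a_i$. Put
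$$\Psi=(\psi_0,\dots,\psi_m),\qquad K(u,v)=\Psi(u)\cdot\Psi(v),\qquad\dot a_i(\theta)=\nabla a_i(\theta)=E\{Y\psi_i'(\theta\cdot Y)\}.$$
We shall verify the following four properties in each case.

**(P1)** For each $l\ge0$, $\|\sum x_i\psi_i^{(l)}\|^2\le C_l\sum\lambda_i^{2l}x_i^2$.

**(P2)** $|(d/du)K(u,u)|\le C\lambda$.

**(P3)** Under (2.3), $\sum_i\{\lambda_i^{2s}a_i(\theta)^2+\lambda_i^{2s-2}|\dot a_i(\theta)|^2\}\le C$ for all $\theta\in\Omega$.

**(P4)** If $\chi=1$ near $u$ and $x\ne x'$, then $\lambda^{-1}K(u+x/\lambda,u+x'/\lambda)\to S_u(x-x')$ as $m\to\infty$, where $S_u(x)=w(u)\sin\{\nu(u)x\}/(\pi x)$.

## 3. Legendre polynomials

Here $M$ is Friedman's index and $\lambda=m+1$.

**THEOREM 3.1.** *Assume* (2.3), (2.4) *and* $|Y|\le B$.

(i) *There is a constant $C=C(p,s,B,\kappa)$ such that for $1\le m\le n^{2/5}$ and $x>0$,*
$$P\{|\hat\theta-\theta_1|>x(n^{-1/2}+n^{-1}m^{3/2}+m^{1-2s})\}\le Cx^{-1/2}.$$

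(ii) *If also* (2.5) *holds, $m=o(n^{2/5})$, $m^{1-2s}=o(\sigma_n)$ and the limit $\alpha$ exists, then* (2.6) *holds.*

Thus $\hat\theta$ is $\sqrt n$-consistent whenever $m$ lies between constant multiples of $n^{1/(4s-2)}$ and $n^{1/3}$. This is possible for $s\ge5/4$. When $s=2$ the lower end is $n^{1/6}$, against $n^{1/4}$ in [11]. For $1<s<5/4$, the choice $m\asymp n^{2/(4s+1)}$ gives the rate $n^{-(4s-2)/(4s+1)}$.

We now check (P1)–(P4). The proof is completed in Section 4. Write $x=2\Phi(u)-1$, and note that on the support of $\chi$ this variable stays in a compact subset of $(-1,1)$.

Orthogonality of the associated Legendre functions gives
$$\int_{-1}^1(1-x^2)^lp_i^{(l)}p_j^{(l)}\,dx=\delta_{ij}\frac{(i+l)!}{(i-l)!},\qquad i,j\ge l.$$
This and the chain rule imply (P1).

Let $D=\sum_{i\le m}p_i^2$. The Christoffel–Darboux formula gives $D=\frac12(m+1)(P_{m+1}'P_m-P_m'P_{m+1})$, and so by Legendre's equation,
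$$\{(1-x^2)D\}'=-(m+1)^2P_mP_{m+1}.$$
On compact subsets of $(-1,1)$ we have $|P_i|\le C(i+1)^{-1/2}$ [17, Theorem 7.3.3]. Hence $D$ and $D'$ are $O(m)$ there, proving (P2).

For (P3), observe that $\int f\psi_i\,du$ is the $i$th Legendre coefficient of $\chi fw$, regarded as a function of $x$. The symmetric operator $1-(d/dx)(1-x^2)(d/dx)$ multiplies $p_i$ by $1+i(i+1)$. Repeated integration by parts therefore gives
$$\sum_i\lambda_i^{2t}\Big(\int f\psi_i\Big)^2\le C\|f\|_t^2$$
for even integers $t\ge0$. Interpolation extends this to all $t\ge0$. Apply it to $g_\theta$ with $t=s$, and to $\gamma_\theta'$ with $t=s-1$, noting that $\dot a_i=-\int\gamma_\theta'\psi_i$.

Finally, locally uniformly in $0<\vartheta<\pi$ [17, Theorem 8.21.2],
$$P_m(\cos\vartheta)=\{2/(\pi m\sin\vartheta)\}^{1/2}\cos\{(m+\tfrac12)\vartheta-\pi/4\}+O(m^{-3/2}).$$
Substitution into the Christoffel–Darboux formula shows that, for $x-x'=O(1/m)$,
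$$\pi(x-x')\sum_{i\le m}p_i(x)p_i(x')=\sin\{m(x-x')(1-x^2)^{-1/2}\}+o(1).$$
Since $dx/du=1/w$ and $(1-x^2)^{-1/2}dx/du=\nu$, this is (P4).

## 4. Hermite functions

Now $M$ is Hall's index and $\lambda=(2m+1)^{1/2}$.

**THEOREM 4.1.** *Assume* (2.3) *and* (2.4).

(i) *There is a constant $C=C(p,s,B,\kappa)$ such that for $1\le m\le n^{4/5}$ and $x>0$,*
$$P\{|\hat\theta-\theta_1|>x(n^{-1/2}+n^{-1}m^{3/4}+m^{1/2-s})\}\le Cx^{-1/2}.$$

(ii) *If also* (2.5) *holds, $m=o(n^{4/5})$, $m^{1/2-s}=o(\sigma_n)$ and the limit $\alpha$ exists, then* (2.6) *holds.*

The estimator is $\sqrt n$-consistent whenever $m$ lies between constant multiples of $n^{1/(2s-1)}$ and $n^{2/3}$. When $s=2$ the lower end is $n^{1/3}$, against $n^{1/2}$ in [11]. For $1<s<5/4$, the choice $m\asymp n^{4/(4s+1)}$ gives the rate $n^{-(4s-2)/(4s+1)}$.

If $n^{1/(2s-1)}\ll m\ll n^{2/3}$, the limiting variance of $n^{1/2}(\hat\theta-\theta_1)$ is $\Lambda^-\Sigma\Lambda^-$. If $s>5/4$ and $m\sim ln^{2/3}$, it is $\Lambda^-\{\Sigma+(2l)^{3/2}\Gamma\}\Lambda^-$, however large $l$ may be. In [11] it is stated that $\sqrt n$-consistency fails for large $l$. The discrepancy arises at formula (4.14) of that paper, where two diagonal sums are added with equal weights although one carries a factor 2 in formula (3.8). When the factor is restored, their leading terms cancel.

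**PROOF OF THEOREMS 3.1 AND 4.1.** We first check (P1)–(P4) for Hermite functions. The recurrence
$$h_i'=(i/2)^{1/2}h_{i-1}-\{(i+1)/2\}^{1/2}h_{i+1}\tag{4.1}$$
gives (P1). By telescoping it also gives $(d/du)K(u,u)=-\{2(m+1)\}^{1/2}h_mh_{m+1}$. Since $|h_i|\le\pi^{-1/4}$ [14], (P2) follows.

Property (P3) follows from (4.1), the formula $\dot a_i=\int\gamma_\theta h_i'$ and the known inequality
$$\sum_i(i+1)^s\Big(\int fh_i\Big)^2\le C(\|f\|_s^2+\||u|^sf\|^2).\tag{4.2}$$
To see (4.2), let $\mathcal Vf(u,t)=(2\pi)^{-1/2}\int f(v)h_0(v-u)e^{-\mathrm itv}dv$ and $z=(u-\mathrm it)/\sqrt2$. Then $\mathcal Vh_i=(2\pi\,i!)^{-1/2}e^{-\mathrm iut/2}z^ie^{-|z|^2/2}$ [8, Section 3.4]. Integration in polar coordinates shows that the left side of (4.2) is comparable to $\iint|z|^{2s}|\mathcal Vf|^2$. The marginals of $|\mathcal Vf|^2$ are $f^2*h_0^2$ and $|\hat f|^2*h_0^2$, where $\hat f$ is the unitary Fourier transform. This gives (4.2).

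Lastly, $h_i(u)=(2/\pi^2i)^{1/4}\{\cos(\lambda_iu-i\pi/2)+o(1)\}$ locally uniformly [17, Section 8.22]. The Christoffel–Darboux formula then gives $\pi(u-v)K(u,v)=\sin\lambda(u-v)+o(1)$, whence (P4).

The rest of the proof applies to both indices, with $\lambda\le2n^{2/5}$. Fix any $\theta_0\in\Omega$ and $\delta>0$, and put
$$\Omega_\delta=\{\theta\in\Omega:|\theta-\theta_0|\le\delta\},\qquad N(y)=\{u:|u-\theta_0\cdot y|\le\delta|y|\}.$$
For $\theta,\theta'\in\Omega_\delta$, the Cauchy–Schwarz inequality gives
$$|f(\theta\cdot y)-f(\theta'\cdot y)|^2\le|\theta-\theta'|\,|y|\int_{N(y)}f'^2.\tag{4.3}$$

**LEMMA 4.1.** *For $l\ge0$, $x\in\mathbb R^{m+1}$ and $\theta\in\Omega$,*

(i) $\sup_u|\Psi^{(l)}(u)|^2\le C\lambda^{2l+1}$;

(ii) $E[(1+|Y|^2)\{x\cdot\Psi^{(l)}(\theta\cdot Y)\}^2]\le C\lambda^{2l}|x|^2$;

(iii) $E\sup_{u\in N(Y)}[x\cdot\{\Psi(u)-\Psi(\theta_0\cdot Y)\}]^2\le C\delta\lambda|x|^2$.

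**PROOF.** Put $f=x\cdot\Psi$. By (P1), $\|f^{(l)}\|\le C\lambda^l|x|$. This gives (i) on taking the supremum over $|x|=1$, and gives (ii) because $\rho_\theta\le B$.

For (iii) we show that every function $k\ge0$ satisfies
$$E\Big\{(1+|Y|)\int_{N(Y)}k\Big\}\le C\delta\int k.\tag{4.4}$$
Choose an orthonormal basis $\omega_1,\dots,\omega_p$ with $\omega_j\cdot\theta_0=p^{-1/2}$ for all $j$. Each $y$ has $|y|\le p^{1/2}|\omega_j\cdot y|$ for some $j$, so a change of variable gives
$$\int_{N(y)}k\le|y|\sum_j\int_{|t|\le p^{1/2}\delta}k\{(\theta_0+t\omega_j)\cdot y\}\,dt.$$
The vector $\beta=\theta_0+t\omega_j$ has $|\beta|^2\ge1-1/p\ge\frac12$. Hence $E\{(1+|Y|^2)k(\beta\cdot Y)\}\le2^{1/2}B\int k$, and (4.4) follows.

The supremum in (iii) is bounded by each of
$$\delta|Y|\int_{N(Y)}f'^2\qquad\text{and}\qquad4f(\theta_0\cdot Y)^2+8\int_{N(Y)}|ff'|.$$
By (4.4) their means are at most $C\delta^2\lambda^2|x|^2$ and $C(1+\delta\lambda)|x|^2$. Use the first bound if $\delta\lambda\le1$, and the second otherwise. □

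For a family $F_\theta$, $\theta\in\Omega_\delta$, with $F_{\theta_0}=0$, define
$$[F]=\sup_{\theta\ne\theta'}|F_\theta-F_{\theta'}|\,(\delta/|\theta-\theta'|)^{1/2}.$$
For a function of two observations, put
$$\tilde F(y,y')=F(y,y')-EF(y,Y')-EF(Y,y')+EF(Y,Y'),\qquad U_nF=n^{-2}\sum_{j\ne l}\tilde F(Y_j,Y_l).$$

**LEMMA 4.2.** (i) *For such a family of functions of two observations,*
$$E\sup_\theta|U_nF_\theta|\le Cn^{-1}\{E[F(Y,Y')]^2\}^{1/2}.$$

(ii) *For such a family of functions of one observation, suppose $[F(y)]\le G(y)$ and $E(F_\theta-F_{\theta'})^2\le\eta^2|\theta-\theta'|/\delta$. Then for each $\tau>0$,*
$$E\sup_\theta|(E_n-E)F_\theta|\le C\big(\eta n^{-1/2}+\tau n^{-1}+E\{G1(G>\tau)\}\big).$$

**PROOF.** Let $T_0=\{\theta_0\}$, and let $T_k$ be a $2^{-k}\delta$-net of $\Omega_\delta$ with at most $C2^{kp}$ points. For $t\in T_k$, let $t^-$ be a nearest point of $T_{k-1}$. Write $|F|_{(k)}$ for the $\ell^{4p}$ norm of $(F_t-F_{t^-})_{t\in T_k}$. For continuous families,
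$$\sup_\theta|F_\theta|\le\sum_{k\ge1}|F|_{(k)},\qquad|F|_{(k)}\le C2^{-k/4}[F].$$

Martingale differences $d_j$ in $\ell^q$, $q\ge2$, satisfy $E\|\sum d_j\|_{\ell^q}^2\le(q-1)\sum E\|d_j\|_{\ell^q}^2$ [15]. Apply this to $\sum_l\sum_{j<l}\tilde F(Y_j,Y_l)$, first to the outer sum and then, given $Y_l$, to the inner sum. Treat the terms with $j>l$ likewise. Since $E[\tilde F]^2\le16E[F]^2$, we obtain $E|U_nF|_{(k)}^2\le Cn^{-2}2^{-k/2}E[F]^2$. Summing square roots proves (i).

For (ii), the part $F_\theta1(G>\tau)$ contributes at most $2E\{G1(G>\tau)\}$. By Bernstein's inequality, each increment at level $k$ of $(E_n-E)\{F_\theta1(G\le\tau)\}$ has $L^{4p}$ norm at most $C2^{-k/2}(\eta n^{-1/2}+\tau n^{-1})$. Sum over levels as before. □

Let $A(\theta)=(a_0(\theta),\dots,a_m(\theta))$ and
$$f_\theta=\sum_{i\le m}\{a_i(\theta)-c_i\}\psi_i,\qquad\dot f_\theta=\sum_{i\le m}\dot a_i(\theta)\psi_i.$$
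Expanding the squares in (2.2) gives $R\equiv\hat M_m-M_m=R_1+R_2+R_3$, where
$$R_1(\theta)=2(E_n-E)f_\theta(\theta\cdot y),\qquad R_2(\theta)=n^{-1}E_n|\Psi(\theta\cdot y)-A(\theta)|^2,$$
$$R_3(\theta)=U_nK(\theta\cdot y,\theta\cdot y').$$

**LEMMA 4.3.** (i) *If $\delta\ge\sigma_n$, then $E\sup_{\Omega_\delta}|R(\theta)-R(\theta_0)|\le C\delta^{3/2}\sigma_n^{1/2}$.*

(ii) *Suppose $m\to\infty$ and $\lambda=o(n^{2/5})$. Take $\theta_0=\theta_1$ and $\delta=x\sigma_n$, with $x\ge1$ fixed. Put $W_n=2(E_n-E)\xi+\nabla R_3(\theta_1)$. Then*
$$\sup_{\Omega_\delta}|R(\theta)-R(\theta_1)-(\theta-\theta_1)\cdot W_n|=o_p(\sigma_n^2).$$

**PROOF.** *The term $R_1$.* By (P1) and (P3), the norms $\|f_\theta\|$, $\|f_\theta'\|$ and $\|\dot f_\theta\|$ are bounded. Integration along great circles gives $\|f_\theta-f_{\theta'}\|\le C|\theta-\theta'|$, and so $\sup|f_\theta-f_{\theta'}|\le C|\theta-\theta'|^{1/2}$. With (4.3), this shows that $F_\theta(y)=f_\theta(\theta\cdot y)-f_{\theta_0}(\theta_0\cdot y)$ satisfies
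$$[F(y)]\le G_1(y)\equiv C\delta^{1/2}(1+|y|)^{1/2}.$$
The gradient of $F_\theta$ is $\xi_\theta(y)=yf_\theta'(\theta\cdot y)+\dot f_\theta(\theta\cdot y)$, and $E|\xi_\theta|^2\le C$ because $\rho_\theta\le B$. Thus $E(F_\theta-F_{\theta'})^2\le C|\theta-\theta'|^2$. Apply Lemma 4.2(ii) with $\eta=C\delta$ and $\tau=\delta n^{1/2}$. Since $\delta\ge n^{-1/2}$, we have $\tau^{-3}EG_1^4\le C\delta n^{-1/2}$. Hence
$$E\sup_{\Omega_\delta}|R_1(\theta)-R_1(\theta_0)|\le C\delta n^{-1/2}.\tag{4.5}$$

Now let $m\to\infty$ and $\theta\to\theta_1$. The sequences $\lambda_i\{a_i(\theta)-c_i\}1(i\le m)$ and $\dot a_i(\theta)1(i\le m)$ converge termwise. By (P3), and since $s>1$, they converge in $\ell^2$. So by (P1),
$$f_\theta'\to\{\chi(g_{\theta_1}-\phi)w\}',\qquad\dot f_\theta\to-\chi w\gamma_{\theta_1}'\qquad\text{in }L^2.$$
For fixed $k\in L^2$ we have $E[(1+|Y|^2)\{k(\theta\cdot Y)-k(\theta_1\cdot Y)\}^2]\to0$. This is clear for continuous, compactly supported $k$, and extends to $L^2$ because $\rho_\theta\le B$. Therefore $E|\xi_\theta-\xi|^2\to0$.

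In the setting of (ii), Lemma 4.2(ii) thus applies to $F_\theta-(\theta-\theta_1)\cdot\xi$ with $\eta=o(\delta)$ and $G=\max(2G_1,C\delta|\xi|)$. Take $\tau=\varepsilon\delta n^{1/2}$. Use fourth moments for the first member of the maximum and second moments for the other. Dominated convergence then gives $E\{G1(G>\tau)\}=o(\delta n^{-1/2})$ for each $\varepsilon>0$. Consequently
$$E\sup_{\Omega_\delta}|R_1(\theta)-R_1(\theta_1)-2(\theta-\theta_1)\cdot(E_n-E)\xi|=o(\delta n^{-1/2}).\tag{4.6}$$

*The term $R_2$.* We have $|\Psi(u)-A|^2=K(u,u)-2A\cdot\Psi(u)+|A|^2$. By (P3), $A$ and $\nabla A$ are bounded. By (P1) and (P3), $\|A\cdot\Psi'\|\le C$ and $\|A\cdot\Psi''\|\le C\lambda$, so that $|A\cdot\Psi'|\le C\lambda^{1/2}$. Together with (P2) and Lemma 4.1(i), these facts bound the gradient of $|\Psi(\theta\cdot y)-A(\theta)|^2$ by $C\lambda(1+|y|)$. Hence
$$E\sup_{\Omega_\delta}|R_2(\theta)-R_2(\theta_0)|\le C\delta\lambda/n.\tag{4.7}$$

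*The term $R_3$.* Put $D_\theta(y)=\Psi(\theta\cdot y)-\Psi(\theta_0\cdot y)$. Then $R_3(\theta)-R_3(\theta_0)=2U_nF^{(1)}_\theta+U_nF^{(2)}_\theta$, where
$$F^{(1)}_\theta=D_\theta(y)\cdot\Psi(\theta_0\cdot y'),\qquad F^{(2)}_\theta=D_\theta(y)\cdot D_\theta(y').$$
By (4.3),
$$[F^{(1)}]^2\le\delta|y|\int_{N(y)}\{\Psi'(u)\cdot\Psi(\theta_0\cdot y')\}^2du.$$
Take the expectation over $Y'$ first. By Lemma 4.1(i) and (ii), the integrand has mean at most $C\lambda^3$. Since $N(y)$ has length $2\delta|y|$, we obtain $E[F^{(1)}]^2\le C\delta^2\lambda^3$.

For $F^{(2)}$, change one factor at a time. By (4.3), symmetry, and Lemma 4.1(i) and (iii),
$$E[F^{(2)}]^2\le4\delta\,E\Big[|Y|\int_{N(Y)}\sup_\theta\{\Psi'(u)\cdot D_\theta(Y')\}^2du\Big]\le C\delta^3\lambda^4.$$
Lemma 4.2(i) now gives
$$E\sup|U_nF^{(1)}_\theta|\le C\delta\lambda^{3/2}/n,\qquad E\sup|U_nF^{(2)}_\theta|\le C\delta^{3/2}\lambda^2/n.\tag{4.8}$$
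Since $\lambda^2/n=(\lambda^{3/2}/n)^{1/2}(\lambda^{5/2}/n)^{1/2}\le C\sigma_n^{1/2}$, part (i) follows from (4.5), (4.7) and (4.8).

In the setting of (ii) we have $\delta\lambda\to0$. So (4.7) and the second bound in (4.8) are $o(\sigma_n^2)$. Let $F^{(3)}_\theta$ be $F^{(1)}_\theta$ minus its linear Taylor term at $\theta_1$. Repeat the argument for $F^{(1)}$ with $\Psi'(u)-\Psi'(\theta_1\cdot y)$ in place of $\Psi'(u)$. By Lemma 4.1(i) and dominated convergence,
$$E[F^{(3)}]^2\le C\delta^2\lambda^3E\{|Y|^2\min(1,\delta\lambda|Y|)^2\}=o(\delta^2\lambda^3).$$
The linear term of $2U_nF_\theta^{(1)}$ is $(\theta-\theta_1)\cdot\nabla R_3(\theta_1)$. Part (ii) now follows from Lemma 4.2(i) and (4.6). □

**LEMMA 4.4.** *Suppose that $M_m(\theta_0)-M_m(\theta)\ge\kappa|\theta-\theta_0|^2-b|\theta-\theta_0|$ on a cap centred at $\theta_0$, and that $\hat\theta$ maximizes $\hat M_m$ over the cap. Then for $x\ge1$,*
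$$P\{|\hat\theta-\theta_0|>\max(2b/\kappa,x\sigma_n)\}\le Cx^{-1/2}.$$

**PROOF.** If $|\hat\theta-\theta_0|>2b/\kappa$, then $R(\hat\theta)-R(\theta_0)\ge\frac12\kappa|\hat\theta-\theta_0|^2$. By Lemma 4.3(i) and Markov's inequality, the probability that this occurs with $\delta/2<|\hat\theta-\theta_0|\le\delta$ is at most $C(\sigma_n/\delta)^{1/2}$. Sum over $\delta=2^jx\sigma_n$, $j\ge1$. □

**LEMMA 4.5.** *If $m\to\infty$, $\lambda=o(n^{2/5})$ and $\alpha$ exists, then $W_n/\sigma_n\to N\{0,(1-\alpha)\Sigma+\alpha\Gamma\}$ in distribution.*

**PROOF.** Fix $v\in\mathbb R^p$. Let $V=\theta_1\cdot Y$, and let $\zeta$ be either $v\cdot Y$ or a truncation $(v\cdot Y)1(|Y|\le t_0)$. Define $V'$ and $\zeta'$ likewise from $Y'$, and put
$$k(Y,Y')=\zeta\,\partial_1K(V,V')+\zeta'\,\partial_2K(V,V').$$
Without truncation, $v\cdot\nabla R_3(\theta_1)=U_nk$. By Lemma 4.1(ii) and duality, any $f$ with $Ef(Y)^2\le1$ satisfies $|E\{f(Y)\zeta\Psi'(V)\}|\le C\lambda$ and $|E\{f(Y)\Psi(V)\}|\le C$. Hence the integral operators with kernels $k$ and $\tilde k$, relative to the law of $Y$, have norm $O(\lambda)$. In particular, $Ek^2-E\tilde k^2=O(\lambda^2)$.

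We next evaluate $Ek^2$. Put $k_j(u,x)=\lambda^{-2}\partial_jK(u,u+x/\lambda)$ for $j=1,2$. By Lemma 4.1(i), the rescaled kernels in (P4) have bounded derivatives of every order. They therefore converge locally uniformly with their derivatives, and so $k_1\to-S_u'(x)$ and $k_2\to S_u'(x)$. Also $\|S_u'\|^2=w(u)^2\nu(u)^3/(3\pi)$. By orthonormality of the $e_i$,
$$\int\frac{k_1(u,x)^2}{w(u+x/\lambda)}\,dx\le\lambda^{-3}|\Psi'(u)|^2\to-S_u''(0)=\frac{\|S_u'\|^2}{w(u)}.$$
Subtract the integral over $|x|\le t$. Since $w$ is bounded on the support of $\chi$,
$$\limsup_{m\to\infty}\int_{|x|>t}k_1(u,x)^2dx\le C\int_{|x|>t}S_u'^2,\qquad\sup_{m,u}\int k_1(u,x)^2dx\le C.\tag{4.9}$$

Let $\mu_j(u)=E(\zeta^j\mid V=u)g_{\theta_1}(u)$ for $j=0,1,2$. These functions are bounded and integrable. With $u'=u+x/\lambda$, the contribution to $\lambda^{-3}Ek^2$ from $|V-V'|\le t/\lambda$ is
$$\int\!\!\int_{|x|\le t}\{\mu_2(u)\mu_0(u')k_1^2+2\mu_1(u)\mu_1(u')k_1k_2+\mu_0(u)\mu_2(u')k_2^2\}\,dx\,du.$$
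By continuity of translation in $L^1$, this converges to $2\int(\mu_0\mu_2-\mu_1^2)\int_{|x|\le t}S_u'^2\,dx\,du$. By symmetry, the remaining contribution is at most $4B\int\mu_2\int_{|x|>t}k_1^2\,dx\,du$. By (4.9) its upper limit tends to zero as $t\to\infty$. Therefore $k_n=\lambda^{-3/2}\tilde k$ satisfies
$$2Ek_n^2\to\tau^2\equiv\frac4{3\pi}\int(\mu_0\mu_2-\mu_1^2)w^2\nu^3.$$
Without truncation, $\tau^2=v^T\Gamma v$.

Now let $\zeta$ be truncated, so that $|k_n|\le C\lambda^{1/2}$ and $Ek_n^4=O(\lambda)$. Let $\ell(Y)$ be bounded with mean zero, and consider the martingale differences
$$X_l=n^{-1/2}\ell(Y_l)+2n^{-1}\sum_{j<l}k_n(Y_j,Y_l).$$
They satisfy $\sum EX_l^4\le C(1+Ek_n^4)/n\to0$. Let $T$ be the operator with kernel $k_n$, whose norm is $O(\lambda^{-1/2})$. Put $G(y,y')=E\{k_n(y,Y)k_n(y',Y)\}$. The conditional variances of the $X_l$ add to
$$E\ell^2+4n^{-3/2}\sum_l\sum_{j<l}(T\ell)(Y_j)+4n^{-2}\sum_l\sum_{j,j'<l}G(Y_j,Y_{j'}).$$
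The second term has mean zero and variance $O(1/\lambda)$. The third has mean tending to $\tau^2$, and variance at most
$$C\{EG(Y,Y')^2+n^{-1}Ek_n^4\}\le C(\|T\|^2Ek_n^2+\lambda/n)\to0.$$
The martingale central limit theorem [12, Corollary 3.1] gives $\sum X_l\to N(0,E\ell^2+\tau^2)$. Since $\ell$ may be multiplied by any constant, the linear and quadratic parts are jointly asymptotically normal and independent.

By Lemma 4.1(i) and (ii), removing the truncation changes the quadratic part by a variable with mean square at most $CE\{|Y|^21(|Y|>t_0)\}$, uniformly in $n$. Let $t_0\to\infty$, and let $\ell$ approach $2v\cdot(\xi-E\xi)$ in mean square. The lemma follows because $1/(n\sigma_n^2)\to1-\alpha$ and $\lambda^3/(n\sigma_n)^2\to\alpha$. □

We can now finish the proof of the theorems. By (P3), $\sum_{i>m}|a_i|\,|\dot a_i|\le C\lambda^{1-2s}$. Hence
$$|(M-M_m)(\theta)-(M-M_m)(\theta')|\le C\lambda^{1-2s}|\theta-\theta'|.\tag{4.10}$$
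In view of (2.4), Lemma 4.4 applies with $\theta_0=\theta_1$ and $b=C\lambda^{1-2s}$. This proves part (i) of each theorem.

Under the conditions of part (ii), $m\to\infty$ and $\hat\theta-\theta_1=O_p(\sigma_n)$. Let $z$ be the projection of $\theta$ on $\theta_1^\perp$, so that $\theta-\theta_1=z+O(|z|^2)$. By (2.5), (4.10) and Lemmas 4.3(ii) and 4.5,
$$\hat M_m(\theta)-\hat M_m(\theta_1)=z\cdot W_n-\tfrac12z^T\Lambda z+o_p(\sigma_n^2),$$
uniformly in $|\theta-\theta_1|\le x\sigma_n$ for each $x$. The quadratic is maximized at $z^*=\Lambda^-W_n=O_p(\sigma_n)$. Comparing the values at $\hat z$ and $z^*$ gives $(\hat z-z^*)^T\Lambda(\hat z-z^*)=o_p(\sigma_n^2)$. Thus $\hat\theta-\theta_1=\Lambda^-W_n+o_p(\sigma_n)$, and (2.6) follows from Lemma 4.5. □

## 5. Lower bounds

Fix either index and $s>1$. Let $\mathcal P=\mathcal P(s,B,\kappa)$ consist of the distributions with zero mean, identity covariance matrix and $|Y|\le B$ which satisfy (2.3), and satisfy (2.4) on a hemisphere. Let $\hat\theta$ be a global maximizer of $\hat M_m$, and put $d(\theta,\theta')=\min(|\theta-\theta'|,|\theta+\theta'|)$. Part (i) of Theorem 3.1 or 4.1 holds uniformly over $\mathcal P$.

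**THEOREM 5.1.** *If $B$ is sufficiently large and $\kappa$ sufficiently small, there exists $c>0$ such that the following hold.*

(i) *With $\epsilon_n=\max\{n^{-1/2},n^{-(4s-2)/(4s+1)}\}$, and the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P}P\{d(\tilde\theta,\theta_1)\ge c\epsilon_n\}\ge\tfrac14.$$

(ii) *If $m\to\infty$ and $\sigma_n=o(\lambda^{1-2s})$, then $\sup_{\mathcal P}P\{d(\hat\theta,\theta_1)\ge c\lambda^{1-2s}\}\to1$.*

(iii) *Suppose $s\ge5/4$, $m\to\infty$ and $\lambda=o(n^{2/5})$. Then $\hat\theta$ is $\sqrt n$-consistent uniformly over $\mathcal P$ if and only if $n^{1/(4s-2)}=O(\lambda)$ and $\lambda=O(n^{1/3})$.*

So $\epsilon_n$ is the minimax rate, and the threshold $5/4$ cannot be lowered by changing the estimator. By (iii), both ends of the ranges for $m$ in Sections 3 and 4 are exact.

**PROOF.** For a function $k$ on $\mathbb R^p$, write $k_\theta(u)=\int_{\theta\cdot y=u}k$. Differentiating $\int f(\theta\cdot y)k(y)\,dy$ for test functions $f$ shows that, in directions tangent to $\Omega$,
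$$\nabla_\theta k_\theta=-\{(yk)_\theta\}'.\tag{5.1}$$
If $k$ is supported in a fixed ball, then $\|k_\theta\|_s\le C\|k\|_s$, by the Cauchy–Schwarz inequality for integer $s$ and by interpolation otherwise. Hence densities supported in a fixed ball, with bounded Sobolev norm, satisfy (2.3) with a common $B$. Indicating the density by a superscript, we have
$$M^{g+k}(\theta)=M^g(\theta)+2\int\{(g_\theta-\phi)w\}(\theta\cdot y)\,k(y)\,dy+\int k_\theta^2w.\tag{5.2}$$

*Step 1: smooth members of $\mathcal P$.* Convolve a smooth, compactly supported radial density with itself, and rescale it to have identity covariance. Its Fourier transform is nonnegative. It is therefore positive at the origin, and its projections have positive fourth derivative at $0$. Let $g^*$ be the equal mixture of two copies, scaled by $a$ and $(2-a^2)^{1/2}$. Then $g^*$ is standardized, and $f=(g^*_\theta-\phi)w$ does not depend on $\theta$. As $a\to0$, $f^{(4)}(0)$ grows like a positive multiple of $a^{-5}$. Fix $a$ so that $f^{(4)}(0)>0$.

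Let $b$ be a smooth radial density, supported so near the origin that $g^*(y)>0$ and $f^{(4)}(\theta\cdot y)>0$ on its support. For $v\in\Omega$ put
$$g^v=g^*+\varepsilon_0(v\cdot\nabla)^2\Delta b,$$
where $\Delta$ is the Laplacian. For small $\varepsilon_0>0$ this is a standardized density, bounded away from zero on the support of $b$. By (5.2) and integration by parts, its index is
$$\text{const}+\varepsilon_0c'(v\cdot\theta)^2+\varepsilon_0^2Q(\theta),\qquad c'=2\int f^{(4)}(\theta\cdot y)b(y)\,dy>0.$$
The constant $c'$ does not depend on $\theta$. The function $Q$ is smooth, even and invariant under orthogonal maps fixing $v$. Hence $|Q(\theta)-Q(v)|\le Cd(\theta,v)^2$. Since $1-(v\cdot\theta)^2\ge\frac12d(\theta,v)^2$, we may fix $\varepsilon_0$ so that $g^v$ satisfies (2.4) on the hemisphere, with $\theta_1=v$ and a constant $\kappa_0>0$. Being smooth, its index also satisfies (2.5).

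The $\chi^2$ divergence between $g^v$ and $g^{v'}$ is at most $C|v-v'|^2$. If $|v-v'|$ is a small multiple of $n^{-1/2}$, the two laws of the sample are within $\frac12$ in total variation. Any estimator then errs by at least $\frac12d(v,v')$, with probability at least $\frac14$, under one of them. This proves (i) for $s\ge5/4$.

*Step 2: perturbations which move the maximizer.* Let $v$ be the first coordinate vector, and write $y=(t,z)\in\mathbb R\times\mathbb R^{p-1}$. Choose $a_0>0$ so that $g^v$ is bounded away from zero on $[-a_0,a_0]^p$. Fix an integer $L\ge s+2$, and let $\beta$ be the $L$th derivative of a nonzero smooth function supported in $(0,1)$. Let $b_0$ be a smooth even density supported in $(-a_0,a_0)^{p-1}$, and put $b_1=-\partial b_0/\partial z_1$. Then $\int b_1=0$, $\int zb_0=0$ and $\int zb_1=\omega$, the first coordinate vector of $\mathbb R^{p-1}$.

For $h=a_0/N$, with $N$ an integer, and for signs $\varepsilon_1,\dots,\varepsilon_N$, define
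$$k^\pm_j(y)=h^s\{\beta(t/h-j+1)\,b_0(z)\pm\beta'(t/h-j+1)\,b_1(z)\},\qquad k=\sum_{j=1}^N\varepsilon_jk^\pm_j.$$
The choice of $\pm$ is the same for all $j$. The summands have disjoint supports and annihilate polynomials of degree at most two. Derivatives of $k$ of order $l$ are $O(h^{s-l})$, so $\|k\|_s\le C$ by interpolation. For small $h$, therefore, $g^v+k$ is a standardized density satisfying (2.3). All estimates below are uniform in the signs.

Apply (5.2) with $g=g^v$. We may write $k=\partial_t^L\bar k$, where $\bar k$ is supported in the cube and $|\bar k|\le Ch^{s+L}$. So the middle term of (5.2), and its first two derivatives, are $O(h^{s+L})=o(h^{2s-1})$. Derivatives of order $l\le2$ of the last term are $O(h^{2s-l})$. Moreover,
$$k_v(u)=h^s\sum_j\varepsilon_j\beta(u/h-j+1),\qquad(zk)_v(u)=\pm\,\omega h^s\sum_j\varepsilon_j\beta'(u/h-j+1).$$
By (5.1), the gradient of the last term at $v$ is
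$$-2\int k_v\{(zk)_v\}'w=\pm\{c''+o(1)\}h^{2s-1}\omega,\qquad c''=2\|\beta'\|^2\int_0^{a_0}w>0.$$
It does not depend on the $\varepsilon_j$.

Since $s>1$, the index of $g^v+k$ converges to that of $g^v$ in $C^2(\Omega)$ as $h\to0$. For small $h$ it is therefore uniformly strongly concave in a fixed coordinate neighbourhood of $v$. On the rest of the hemisphere it lies a fixed amount below its maximum. Thus $g^v+k\in\mathcal P$ for suitable fixed $B$ and $\kappa$. Equating the gradient to zero locates the maximizer at
$$\theta_1=v\pm c''h^{2s-1}\Lambda^-(0,\omega)+o(h^{2s-1}),\tag{5.3}$$
where $\Lambda$ is the matrix (2.5) for $g^v$.

*Step 3: proof of* (i) *for $s<5/4$.* Let $Q_0$ be the law of the sample under $g^v$. Let $Q_\pm$ be its law under $g^v+k$, averaged over independent symmetric signs $\varepsilon_j$. Put $x_j=\int(k_j^\pm)^2/g^v\le Ch^{2s+1}$. With $\varepsilon_j'$ denoting a second set of signs,
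$$\int\Big(\frac{dQ_\pm}{dQ_0}\Big)^2dQ_0=E\Big(1+\sum_j\varepsilon_j\varepsilon_j'x_j\Big)^n\le\prod_j\cosh(nx_j)\le\exp(Cn^2h^{4s+1}).$$
Take $h$ asymptotic to a small multiple of $n^{-2/(4s+1)}$. Then $Q_+$ and $Q_-$ are within $\frac12$ in total variation. By (5.3), the maximizers in the two families are separated by a constant multiple of $h^{2s-1}\asymp\epsilon_n$. The testing argument of Step 1 now gives (i).

*Step 4: proof of* (ii). The hypothesis implies $\lambda=o(n^{2/5})$. Use $g^v+k$ with all signs positive and $h\sim\varepsilon/\lambda$, for a small fixed $\varepsilon>0$. Its truncated index is
$$M_m(\theta)=M_m^{g^v}(\theta)+2\int f_\theta(\theta\cdot y)k(y)\,dy+\Big|\int\Psi(\theta\cdot y)k(y)\,dy\Big|^2,$$
with $f_\theta$ computed from $g^v$. Since $g^v$ is smooth, it satisfies (P3) and (4.10) for every order of smoothness. So the first term differs from $M^{g^v}$ by a function with Lipschitz constant $o(h^{2s-1})$. For the same reason, all derivatives of $f_\theta$ and $\dot f_\theta$ are bounded uniformly in $m$. Integrating by parts $L$ times shows that the second term has gradient $O(h^{s+L})$. By the same integrations and (P1), the third has gradient at most
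$$C\lambda^Lh^{s+L}\cdot\lambda^{L+1}h^{s+L}\le C\varepsilon^{2L+1}h^{2s-1}.$$
Lemma 4.4, with $\theta_0=v$, now gives $d(\hat\theta,v)\le C\varepsilon^{2L+1}h^{2s-1}+O_p(\sigma_n)$, where $C$ does not depend on $\varepsilon$. Comparison with (5.3), for small $\varepsilon$, proves (ii).

*Step 5: proof of* (iii). Sufficiency is part (i) of Theorems 3.1 and 4.1. If $\lambda/n^{1/(4s-2)}\to0$ along a subsequence, then $\sigma_n\sim n^{-1/2}=o(\lambda^{1-2s})$ along it, and (ii) rules out uniform $\sqrt n$-consistency. If $\lambda/n^{1/3}\to\infty$ along a subsequence, then (2.6) holds there for $g^v$, with $\alpha=1$ and a nonzero limiting variance. Since $n^{1/2}\sigma_n\to\infty$, $\sqrt n$-consistency again fails. □
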